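\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{fact}{Fact}
\newcommand{\cov}{\mathit{cov}}
\newcommand{\mon}{\mathit{mon}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Polynomial-Time Approximation Scheme for Covering
a Permutation by Monotone Subsequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Covering a Permutation by Monotone Subsequences}
\institute{}
\maketitle

\begin{abstract}
We consider the problem of covering as many entries as possible of a
sequence $s$ of $n$ distinct numbers by $k$ increasing and $k'$
decreasing subsequences, where $k$ and $k'$ are part of the input. The
problem is solvable in polynomial time if only one direction is
allowed, and it is NP-hard otherwise. We show that it admits a
polynomial-time approximation scheme: a $(1-\eps)$-approximation can be
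computed deterministically in $n^{(1/\eps)^{O(1)}}$ time. The same
holds for finding a longest subsequence that is decomposable into $m$
monotone subsequences.

We apply the scheme to the minimum number $\mon(s)$ of monotone
subsequences into which all of $s$ decomposes. For every fixed
$\eps>0$, a decomposition into at most $\mon(s)+\eps\sqrt n$
subsequences can be found in polynomial time. This yields a
polynomial-time approximation scheme for sequences with
$\mon(s)=\Omega(\sqrt n)$, which include almost all permutations. The
best polynomial-time ratio known for general sequences is $1.71$, and
we leave open whether such a scheme exists when $\mon(s)=o(\sqrt n)$.
\end{abstract}

\section{Introduction}

\noindent
{\em Covering by monotone subsequences.}
Throughout, $s$ is a sequence of $n$ distinct numbers. Let
$\cov_{k,k'}(s)$ be the largest number of its entries that can be
covered by $k$ increasing and $k'$ decreasing subsequences. The case
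$k'=0$ is classical. Greene \cite{G74} showed that $\cov_{k,0}(s)$ is
the total length of the first $k$ rows of the Robinson--Schensted
tableau of $s$, and an optimal family can be found by a minimum-cost
flow computation \cite{F80}. With both directions the problem is
NP-hard, because it is NP-complete to decide whether $m$ monotone
subsequences cover all of $s$ \cite{W84}.

Decompositions that mix both directions are used in adaptive sorting
and compression \cite{BN13} and in permutation pattern matching
\cite{GM14}. Our starting point is the work of Lingas and Persson
\cite{LP23}. They compute the $(\min,+)$ product of two $n\times n$
matrices in $O(mcn^{2.569})$ time when the rows of the first one come
decomposed into $m$ monotone subsequences and the columns of the second
one take $c$ values. This raises the question of how well such
structure can be found. For covering by $m$ monotone subsequences, the
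greedy method gives the factor $1-1/\mathrm{e}$ \cite{NWF78}. We know
of no earlier polynomial-time approximation scheme (PTAS).

\noindent
{\em Contributions on covering.}
We give a deterministic algorithm which, for arbitrary $k,k'$ and
$0<\eps<1$, finds $k$ increasing and $k'$ decreasing subsequences
covering at least $(1-\eps)\cov_{k,k'}(s)$ entries. It runs in
$n^{(1/\eps)^{O(1)}}$ time (Theorem~\ref{theo:ptas}). The optimum is an
integer not exceeding $n$, so a fully polynomial scheme does not exist
unless P$=$NP. The exponent of our algorithm is large, and the
algorithm does not speed up the products in \cite{LP23}.

\noindent
{\em Minimum decomposition.}
Let $\mon(s)$ be the least number of monotone subsequences covering
$s$. It is the cochromatic number of the permutation graph of $s$. By
the Erd\H{o}s--Szekeres theorem \cite{ES35}, $\mon(s)=O(\sqrt n)$, and
a decomposition of this size can be found in near-linear time
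\cite{GJ21}. Computing $\mon(s)$ is fixed-parameter tractable in
$\mon(s)$ \cite{HK13}. Fomin, Kratsch and Novelli \cite{FKN02} gave a
$1.71$-approximation, and Di Stefano et al.\ \cite{DK08} gave a
$2$-approximation by LP rounding. To our knowledge, $1.71$ is still the
best ratio achieved in polynomial time (cf.\ \cite{AC23}).

\noindent
{\em Contributions on minimum decomposition.}
For fixed $\eps$, we decompose $s$ into at most $\mon(s)+\eps\sqrt n$
monotone subsequences in polynomial time (Theorem~\ref{theo:mon}). This
is a PTAS whenever $\mon(s)=\Omega(\sqrt n)$, which is both the
worst-case and the typical order of $\mon(s)$. It falls short of a PTAS
for $\mon(s)$ on all sequences. Table~\ref{table:results} lists the
results.

\begin{table}[t]
\begin{center}
\begin{tabular}{|l||c|c|} \hline
problem & restriction & guarantee \\ \hline\hline
cover by $k$ incr.\ and $k'$ decr.\ subs. & none & factor $1-\eps$\\ \hline
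cover by $m$ monotone subs. & none & factor $1-\eps$\\ \hline
minimum decomposition & none & $\mon(s)+\eps\sqrt n$\\ \hline
minimum decomposition & $\mon(s)=\Omega(\sqrt n)$ & factor $1+\eps$\\ \hline
\end{tabular}
\vskip 0.3cm
\caption{Polynomial-time guarantees for sequences of $n$ distinct
numbers and fixed $\eps>0$.}
\label{table:results}
\end{center}
\end{table}

\noindent
{\em Techniques.}
We view $s$ as a point set and run a dynamic program over a hierarchy
of rectangles, in the manner of Arora's scheme for the Euclidean
traveling salesman problem \cite{A98}. There are $O(\log n)$ levels, so
the interaction across a cut has to be described with about $\log n$
breakpoints. For polynomial time, each breakpoint may cost only $O(1)$
bits on average. Unlike in the Euclidean setting, there is no given
metric, and a single misplaced breakpoint can disconnect many
subsequences.

We use two tools. The first is a hierarchy in which, at every depth,
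each monotone curve meets cells of small total size. Size is measured
by the labels from Seidenberg's proof \cite{S59} of the
Erd\H{o}s--Szekeres theorem. The second is a pruning of the optimal
solution by the Hardy--Littlewood maximal inequality \cite{HL30}. After
the pruning, the breakpoints can be chosen from short lists that depend
only on the input. The final reduction uses, as does \cite{FKN02}, that
an increasing and a decreasing subsequence share at most one entry.

\noindent
{\em Paper organization.}
Section 2 fixes the notation and collects three facts. Section 3 builds
the hierarchy, and Section 4 shows how to describe a solution along its
cuts. Sections 5 and 6 treat covering and minimum decomposition,
respectively.

\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$. The powers of two are $1,2,4,\dots$. A
{\em dyadic interval} of length $z$ is a set $\{iz,\dots,iz+z-1\}$,
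where $z$ is a power of two and $i$ is an integer.

After replacing entries by their ranks, we identify $s$ with the set
$P=\{(i,s_i)\}\subseteq[n]^2$. A point $p$ has coordinates $x_p,y_p$,
and $y_p$ is its {\em height}. The relations NW, NE, SW and SE between
points are strict. Increasing and decreasing subsequences correspond to
{\em rising} and {\em falling} subsets of $P$. Let $U$ and $V$ be the
largest sizes of a rising and of a falling subset, respectively.

\begin{fact}[cf.\ \cite{ES35,S59}]\label{fac:es}
A set whose largest falling subset has $t$ points can be split into $t$
rising subsets in polynomial time, and vice versa. Hence any $N$ points
can be split into at most $2\sqrt N$ monotone subsets, by first
removing rising subsets of more than $\sqrt N$ points.
\end{fact}

\begin{fact}[\cite{F80}]\label{fac:frank}
Given $k$, one can find $k$ disjoint rising subsets of maximum total
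size in polynomial time. The same holds for falling subsets.
\end{fact}

An element $x$ of $E\subseteq[N]$ is {\em $\eta$-dense} in $E$ if, for
every $a\in[N]$, each of the intervals $[x,x+a-1]$ and $[x-a+1,x]$
contains at least $\eta a$ elements of $E$.

\begin{fact}[cf.\ \cite{HL30}]\label{fac:max}
At most $4\eta N$ elements of $E$ are not $\eta$-dense.
\end{fact}
\begin{proof}
Take the least element at which a violating interval starts, skip past
this interval, and repeat. The chosen intervals are disjoint and lie in
$[2N]$, so they contain at most $2\eta N$ elements of $E$. The other
direction is symmetric.
\qed
\end{proof}

For any point $r$ of the plane, let $u(r)$ be the largest size of a
rising subset of $\{p\in P: x_p\le x_r,\ y_p\le y_r\}$. Let $v(r)$ be
the largest size of a falling subset of
$\{p\in P: x_p\le x_r,\ y_p\ge y_r\}$. The function $u$ is
non-decreasing in $x$ and $y$. The function $v$ is non-decreasing in
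$x$ and non-increasing in $y$. For $p,q\in P$,
\begin{equation}\label{eq:uv}
p \text{ SW of } q\ \Rightarrow\ u(p)<u(q),\qquad
p \text{ NW of } q\ \Rightarrow\ v(p)<v(q).
\end{equation}
So $(u,v)$ is injective on $P$. The points of $P$ with a common value
of $u$ form a falling set, called a {\em layer}.

A {\em cell} is an axis-parallel rectangle
$R\subseteq[\frac12,n+\frac12]^2$ whose corner coordinates lie in
$\mathbb Z+\frac12$. Put
\[
w(R)=\max_R u-\min_R u,\qquad h(R)=\max_R v-\min_R v .
\]
A point of $P\cap R$ attains neither of these minima. Hence $u$ and $v$
take at most $w(R)$ and $h(R)$ values on $P\cap R$, respectively, and
$|P\cap R|\le w(R)h(R)$.

A {\em rising staircase} is a path from $(0,0)$ to $(n+1,n+1)$ that
runs right and up along integer grid lines. A {\em falling staircase}
runs right and down from $(0,n+1)$ to $(n+1,0)$. Staircases cross the
sides of cells transversally.

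\section{A hierarchy of cells}

A {\em hierarchy} is a tree of cells with root $[\frac12,n+\frac12]^2$.
A cell with at most one point of $P$ is a leaf. Any other cell $R$ is
{\em inner}. It has a set of {\em lines}, that is, horizontal or
vertical segments joining two opposite sides of $R$. They cut $R$ into
a grid of cells, which are its children.

\begin{lemma}\label{lem:hier}
There are absolute constants $T$ and $\Lambda$ such that a hierarchy
with at most $T$ lines per cell and the following property can be
computed in polynomial time. At each depth, the inner cells met by a
rising staircase satisfy $\sum w(R)\le\Lambda U$, and those met by a
falling staircase satisfy $\sum h(R)\le\Lambda V$.

Inner cells occur at no more than $L=\lceil\log_2n\rceil$ depths. Two
lines of each inner cell may be prescribed once the lines of its proper
ancestors are known.
\end{lemma}
\begin{proof}
We proceed depth by depth. The property holds for the root. Suppose it
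holds at the current depth. For $t\in[V]$, the region $v\ge t$ is
bounded by a rising staircase, and a cell $R$ is met by at least $h(R)$
of these $V$ staircases. So the inner cells of this depth satisfy
\begin{equation}\label{eq:area}
\textstyle\sum_R w(R)h(R)\le\Lambda UV .
\end{equation}

{\em The lines of one cell.}
Let $R$ be inner, $w=w(R)$ and $h=h(R)$. A side of $R$ consists of unit
segments. For a real $t$, at most one of them has $u\le t$ at one end
and $u>t$ at the other. To {\em mark} $t$ for $u$ on this side is to
add the two lines perpendicular to it through the ends of that segment.
Both sides of an inner child have length at least $2$. Hence either
$u\le t$ or $u>t$ holds throughout the projection of an inner child
onto the marked side. Marking for $v$ is analogous.

Put $T=2470$ and $\rho=1/(4T+4)$. Let $a_1$ and $a_2$ be the values of
$u$ at the NW and SE corners of $R$. On all four sides, mark
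$a_1\pm\rho w$ and $a_2\pm\rho w$ for $u$. Do the same for $v$, with
the other two corners and with $\rho h$. Add the prescribed lines and a
vertical line nearest to the middle, which ensures the depth bound. So
far there are at most $35$ lines in each direction.

Next, $R$ gets a {\em direction}. If it is horizontal, mark the values
$\min_Ru+iw/300$ and $\min_Rv+ih/300$, $0\le i<300$, on the left and
right sides. If it is vertical, mark them on the top and bottom sides.
There are at most $T$ lines in all.

{\em The cost of one staircase.}
Let a rising staircase $\gamma$ enter $R$ with $u=c^-$ and leave it
with $u=c^+$, and put $\Gamma=c^+-c^-$. Its {\em cost} in $R$ is the
sum of $w(Q)$ over the at most $T+1$ inner children $Q$ that it meets.
For such a $Q$, either $\min_Qu\ge c^-$, or the projection of $Q$ onto
the entry side contains the entry point. In the latter case, $\min_Qu$
is at least the minimum of $u$ on that projection. The symmetric
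statement holds for $\max_Qu$ and the exit.

Say that $u$ {\em wants} the horizontal direction if $a_1>a_2$, and the
vertical one otherwise. Call $\gamma$ {\em critical} in $R$ if it joins
opposite sides of $R$ in the direction wanted by $u$. If $\gamma$ is
not critical, then $[c^-,c^+]$ contains $a_1$ or $a_2$. Indeed,
$u\le a_1$ on the left side, $u\le a_2$ on the bottom, $u\ge a_1$ on
the top, and $u\ge a_2$ on the right side. We obtain three bounds.
\begin{itemize}
\item If $\Gamma\ge\rho w$, the cost is at most $(T+1)\Gamma/\rho$.
\item If $\Gamma<\rho w$ and $\gamma$ is not critical, the marks at
$a_i\pm\rho w$ give $w(Q)\le2\rho w$ for each inner child met. The cost
is at most $w/2$.
\item Suppose that $\gamma$ is critical and $R$ has the direction
wanted by $u$, say horizontal. The rows of entry and exit contain at
most $72$ children, and the inner ones have
$w(Q)\le\Gamma+2w/300$. The other children met have $w(Q)\le\Gamma$.
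The cost is at most $(T+1)\Gamma+w/2$.
\end{itemize}
So the cost is at most $w/2+(T+1)\Gamma/\rho$, unless $\gamma$ is
critical and $R$ does not have the direction wanted by $u$. Then it is
at most $(T+1)w$. All this applies symmetrically to falling staircases,
$v$ and $h$.

{\em Choosing the directions.}
If $u$ and $v$ want the same direction, $R$ gets it. Every other inner
cell initially {\em follows} $v$ and has a counter equal to $0$. Repeat
the following step while possible. Select a rising staircase such that
the cells which follow $v$ and in which it is critical have total $w$
at least $\sqrt\Lambda\,U$. Increase their counters by one. When the
counter of $R$ reaches $h(R)$, the cell follows $u$ from then on. Such
a staircase is found by a longest-path computation that remembers the
side through which the current cell was entered. By (\ref{eq:area}),
there are at most $\sqrt\Lambda\,V$ selections. Finally, each cell gets
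the direction wanted by the function it follows.

Let a falling staircase $\beta$ be critical in a cell $R$ that follows
$u$. The $h(R)$ staircases counted in $R$ cross $R$ in the other
direction, so $\beta$ meets all of them inside $R$. A rising and a
falling staircase intersect in one point or one segment. Here the
intersection stays inside $R$, as the two use different sides of $R$.
Hence $\sum h(R)\le\sqrt\Lambda\,V$ over all such cells.

The values $\Gamma$ along a rising staircase sum to at most $U$, and
their analogues along a falling one sum to at most $V$. At the next
depth the property therefore holds with the constant
$\Lambda/2+(T+1)/\rho+(T+1)\sqrt\Lambda$. This is at most $\Lambda$ for
a sufficiently large $\Lambda$.
\qed
\end{proof}

\section{Thresholds}

Fix $0<\delta<1$ and $k\in[V]$, and put $M=\lceil6/\delta\rceil$ and
$\eta=\delta/48$. Let $H\ge L$ be a power of two, to be chosen later.
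From now on, constants and the $O$-notation may depend polynomially on
$1/\delta$, but not on $n$ or $H$.

To certify that a set is a union of about $k$ rising subsets, we give
its points integers $g(p)$ from
\[
\mathcal G=[M+1,\ Mk+V]
\]
that grow by about $M$ in each step of a falling subset. This is
checked line by line.

Let $\ell$ be a vertical line of a cell $R$, and put
$b=\lfloor w(R)/H\rfloor$ and $e=\lfloor h(R)/H\rfloor$. A
{\em threshold} for $\ell$ is an interval $W$ of integers together with
a non-increasing function $\phi$ from the integer heights in $R$ to
$W$. A point $p\in R$ with number $g(p)$ {\em obeys} it if $g(p)\in W$
and
\[
\begin{array}{ll}
g(p)+M\le\phi(y_p) &\quad\text{if $p$ is left of $\ell$,}\\
\phi(y_p)\le g(p)+5Me &\quad\text{if $p$ is right of $\ell$.}
\end{array}
\]
Horizontal lines are reduced to vertical ones by the reflection
$(x,y)\mapsto(n+1-y,n+1-x)$, with $u$ replaced by $U+1-u$. It preserves
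the relation NW and all properties of $u$ and $v$ used below. So we
discuss vertical lines only.

\begin{remark}\label{rem:sound}
If $p$ is NW of $q$, the line $\ell$ separates them, and both obey its
threshold, then $g(q)\ge g(p)+M-5Me$.
\end{remark}

\noindent
{\em Example 1.}
Let $s=(3,1,4,2)$, $M=6$ and $e=0$, and let $\ell$ be the line
$x=\frac52$. The numbers $7,14,7,14$ obey the threshold with $W=[7,20]$
and $\phi=(20,14,14,7)$. Every threshold they obey has a step between
the heights $1$ and $2$, and another between $3$ and $4$. These are the
places where the subsequences $(1,2)$ and $(3,4)$ cross $\ell$.

\subsection{Admissible thresholds}

Cut $R$ into $O(H)$ horizontal {\em basic strips}, at heights in
$\mathbb Z+\frac12$, with the following property. In each strip
containing more than one integer height, $u$ varies by at most $b$
along $\ell$ and along each vertical side of $R$, and $v$ varies by at
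most $e$ along $\ell$. For this it suffices to cut at the heights
obtained by marking values spaced $b+1$ and $e+1$ apart. For a basic
strip $J$, let $c_J$ and $\psi_J$ be the values of $u$ and $v$ at the
lowest point of $\ell\cap J$.

Let $\sigma_0$ be the least power of two greater than $e$, and put
$C_1=3M+2112/\eta^3$. Let $\sigma\in[\sigma_0,4H^2\sigma_0]$ and
$z\le n$ be powers of two. For each dyadic interval $Z$ of length $z$
within distance $C_1z$ of $c_J$, rank the points of $P$ with $u\in Z$
from top to bottom. Let $n_Z$ of them have $v<\psi_J$. Take those whose
rank is a multiple of $\lceil z\sigma/C_1\rceil$ and differs from $n_Z$
by at most $C_1z\sigma$. Their heights, if they lie in $J$, are the
{\em candidates of class} $(\sigma,z)$ in $J$. Each class has $O(1)$
candidates per basic strip, and $\ell$ has $O(H^3)$ candidates in all.

Let $C$ be a sufficiently large constant. A threshold is
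{\em admissible} if there are powers of two
$\sigma_1\in[\sigma_0,4H\sigma_0]$ and $z_\sigma\le n$, one for each
power of two $\sigma\in[\sigma_0,H\sigma_1]$, such that the conditions
below hold. We write $\omega_\sigma=\sigma_0/\sigma$ for
$\sigma<\sigma_1$, and $\omega_\sigma=\sigma_1/\sigma$ otherwise.
\begin{description}
\item[(A1)] The ends of $W$ are multiples of $\sigma_1$, and
$|W|\le CH\sigma_1$.
\item[(A2)] $\phi$ is constant on the strips obtained from the basic
ones by also cutting at $y\pm\frac12$ for some chosen candidates $y$.
For each $\sigma$ and $i\ge0$, at most $CH\min\{\omega_\sigma,2^{-i}\}$
candidates of class $(\sigma,2^iz_\sigma)$ are chosen, and no others
are.
\item[(A3)] All values of $\phi$ are multiples of $\sigma_0$. For
$\sigma_0\le\sigma<\sigma_1$, the values not divisible by $2\sigma$
meet at most $CH\omega_\sigma$ dyadic intervals of length $\sigma$.
\end{description}

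\begin{lemma}\label{lem:count}
Let $x$ be an integer, and let $Y$ be a range of heights meeting
$N\ge1$ basic strips. The admissible thresholds with $x\in W$ give at
most $2^{O(N^{1/4}H^{3/4})}$ different pairs $(W,\phi|_Y)$. They can be
listed in $2^{O(H)}n^{O(1)}$ time.
\end{lemma}
\begin{proof}
There are $2^{O(\log^2H)}$ choices of $\sigma_1$, $W$ and all
$z_\sigma$. We use that an $\alpha$-element set has at most
$\exp(2\sqrt{\alpha\beta})$ subsets of size at most $\beta$, and that
each of them has at most $\sqrt{\alpha\beta}$ elements.

Each class has $O(N)$ candidates in the strips meeting $Y$. Moreover,
\[
\textstyle\sum_{\sigma,i}\sqrt{\min\{\omega_\sigma,2^{-i}\}}\le
\sum_{\sigma,i}\omega_\sigma^{1/4}2^{-i/4}=O(1).
\]
So (A2) allows $2^{O(\sqrt{NH})}$ partitions of $Y$, each into at most
$N'=O(\sqrt{NH})$ strips.

Consider the set $X=\phi(Y)$, of size at most $N'$. Let
$\mathcal D_{\sigma_1}$ consist of the dyadic intervals of length
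$\sigma_1$ that meet $X$. By (A1), it has $2^{O(\sqrt{N'H})}$
possibilities. For $\sigma<\sigma_1$, let $\mathcal D_\sigma$ consist
of the dyadic intervals of length $\sigma$ containing an element of $X$
not divisible by $2\sigma$. Each of them is a half of a member of
$\mathcal D_{2\sigma}$. Each element of $X$ is the left end of a member
of some $\mathcal D_\sigma$. So $X$ is determined by
$\mathcal D_{\sigma_1}$ and three bits per member of these families. By
(A3), the number of members is at most
$N'+\sum_{\sigma}\sqrt{N'CH\omega_\sigma}=O(\sqrt{N'H})$.

Finally, there are at most $4^{N'}$ monotone maps from the strips to
$X$. This proves the count. Going through these choices for the whole
range of $R$ gives the listing.
\qed
\end{proof}

\subsection{Existence of admissible thresholds}

The rest of this section proves the following statement for any
hierarchy from Lemma~\ref{lem:hier}.

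\begin{theorem}\label{theo:exist}
There is a constant $C'$ such that the following holds if $H\ge C'L$.
Let $G\subseteq P$ be a union of $k$ rising subsets. After deleting at
most $\delta UV/2$ points of $G$, one can choose numbers
$g(p)\in\mathcal G$ and an admissible threshold for each line so that
each remaining point obeys the thresholds of all cells containing it.
Each interval $W$ can be taken to meet $\mathcal G$.
\end{theorem}

\noindent
{\em Labels and staircases.}
The {\em label} $f(p)\in[k]$ of $p\in G$ is the largest size of a
falling subset of $G$ whose rightmost point is $p$. We put
$g(p)=Mf(p)+v(p)$. For $p,q\in G$,
\begin{equation}\label{eq:f}
p \text{ NW of } q\ \Rightarrow\ f(p)<f(q).
\end{equation}
Together with (\ref{eq:uv}), this gives
\begin{equation}\label{eq:above}
u(q)\ge u(p)\ \text{ and }\ f(q)\le f(p)\ \Rightarrow\ y_q\ge y_p .
\end{equation}

For $j\in[k]$, let $\gamma_j$ be the rising staircase bounding the
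union of the SE quadrants of the points with label at least $j$. No
point of $\gamma_j$ is SE of a point with label at least $j$. By
(\ref{eq:f}), none is NW of a point with label at most $j$. So
$\gamma_j$ passes through all points with label $j$. Also, if $p$ is
left of a vertical line, $q$ is right of it, and $f(q)\le j\le f(p)$,
then $\gamma_j$ crosses the line at a height in $[y_p,y_q]$.

Let $F(R)$ be the number of $j$ such that $\gamma_j$ meets $R$. The
labels in $R$ lie in an interval of at most $F(R)$ integers. By
Lemma~\ref{lem:hier} and (\ref{eq:area}),
\begin{equation}\label{eq:total}
\textstyle\sum_{R\ \mathrm{inner}}w(R)\,(F(R)+h(R))\le2\Lambda UVL .
\end{equation}

\noindent
{\em Pruning.}
Obtain $G_1$ from $G$ by deleting
\begin{enumerate}
\item all points in inner cells with $F(R)>Hh(R)$;
\item each point $r$ with $|u(r)-c|<6\lfloor w(R)/H\rfloor$, where $c$
is the value of $u$ at a place where $\gamma_{f(r)}$ crosses a side or
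a line of an inner cell $R$;
\item each point $r$ for which $u(r)$ is not $\eta$-dense in
$\{u(r'):r'\in G,\ f(r')=f(r)\}\subseteq[U]$.
\end{enumerate}
Let $G_2$ consist of the $p\in G_1$ for which $f(p)$ is $\eta$-dense in
$\{f(r):r\in G_1,\ u(r)=u(p)\}\subseteq[V]$. The first two rules delete
$O(F(R)w(R)/H)$ points per cell. So by (\ref{eq:total}) and
Fact~\ref{fac:max},
\begin{equation}\label{eq:prune}
|G\setminus G_2|\le8\eta UV+O(UVL/H).
\end{equation}

\noindent
{\em Charges.}
Suppose $\gamma_j$ crosses a line $\ell$ of $R$. Let $c^-,c_j,c^+$ be
the values of $u$ where it enters $R$, crosses $\ell$, and leaves $R$.
Let $t$ be the last point of $G_1$ with label $j$ before the crossing,
if there is one, and put $\lambda=c_j-u(t)$. If
\begin{equation}\label{eq:charge}
u(t)\ge c^-\quad\text{and}\quad c^+-c_j\ge\lambda/2,
\end{equation}
then $j$ puts the {\em charge} $\lambda$ on $\ell$. A second charge is
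defined symmetrically by the first such point after the crossing. Let
$\Theta(\ell)$ be the total charge on $\ell$.

\begin{lemma}\label{lem:charge}
$\sum_\ell\Theta(\ell)\le6TUV$.
\end{lemma}
\begin{proof}
Fix $j$ and $t$, and consider the positive charges of the first kind
that use $t$. Their cells satisfy $[u(t),u(t)+1]\subseteq[c^-,c^+]$. So
there is at most one such cell per depth, and these cells are nested.

Let $\lambda$ be a charge on a line of $R$, and $\lambda'$ a charge in
a proper descendant $R'$ of $R$. The staircase enters $R'$ with
$u\le u(t)$, so it traverses $R'$ before crossing that line. The second
condition in (\ref{eq:charge}) for $R'$ now gives
$\lambda\ge\frac32\lambda'$.

Hence these charges sum to at most $3T$ times the largest one. The
largest one is at most $u(t')-u(t)$, where $t'$ is the next point of
$G_1$ with label $j$, or $U-u(t)$ if there is no such point. Sum over
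$t$, over $j$, and over both kinds.
\qed
\end{proof}

Now fix a vertical line $\ell$ of a cell $R$. If $G_2\cap R$ is empty,
any admissible threshold will do. Otherwise $F\le Hh$, where $F=F(R)$
and $h=h(R)$. The next lemma finds a candidate where a step is needed.
For an integer $D\ge0$, let $z(D)$ be the largest power of two not
exceeding $1+\eta D/8$.

\begin{lemma}\label{lem:cand}
Let $p,q\in G_2$ lie in one basic strip $J$, with $p$ left and $q$
right of $\ell$. Let $\sigma\in[\sigma_0,4H^2\sigma_0]$ be a power of
two, and let $B\ge5b$ be an integer. Suppose that
$f(p)-f(q)+1\ge\sigma/4$, that $v(p)$ and $v(q)$ are within $3M\sigma$
of $\psi_J$, and that $u(p)\le c_J-B$ and $u(q)\ge c_J+B$. Then there
is an integer $\lambda\ge0$ such that
\begin{enumerate}
\item the labels in $[f(q),f(p)]$ put a total charge of at least
$\eta\sigma\lambda/8$ on $\ell$, and
\item $[y_p,y_q]$ contains a candidate of class
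$(\sigma,z(\max\{\lambda,B\}))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Delta=\min\{c_J-u(p),\,u(q)-c_J\}\ge B$. Assume that
$\Delta=c_J-u(p)$. In the other case, the next two steps are carried
out symmetrically with $q$ and the charges of the second kind.

{\em Finding $\lambda$.}
Since $p\in G_2$, at least $\eta\sigma/4$ labels $j\in[f(q),f(p)]$
occur on points of $G_1$ in the layer of $p$. Such a point equals $p$
or is NW of $p$. So the last point $t_j$ of $G_1$ with label $j$ before
$\ell$ exists. It has $u(t_j)\ge u(p)$, and its height is in
$[y_p,y_q]$. As $\gamma_j$ crosses $\ell$ in $J$, we have
$|c_j-c_J|\le b$. Hence $\lambda_j=c_j-u(t_j)\le\Delta+b$.

We verify (\ref{eq:charge}). Its first part is clear if $t_j\in R$.
Otherwise $\gamma_j$ enters $R$ through the left side within $J$, so
$u(t_j)\le c^-\le u(p)+b\le u(t_j)+b$. The second deletion rule forces
$b=0$, and then $u(t_j)=c^-$.

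If $\gamma_j$ leaves through the top, it does so at $x\ge x_q$, since
it has no point NW of $q$. Then $c^+\ge u(q)$. If it leaves through the
right side, it does so at height at least $y_p$, and $c^+\ge u(q)-b$.
In both cases $c^+-c_j\ge\Delta-2b\ge(\Delta+b)/2\ge\lambda_j/2$.

So each of these labels $j$ charges $\lambda_j$. Let $\lambda$ be a
median of the $\lambda_j$. The first assertion follows.

{\em Finding many points between $p$ and $q$.}
Put $D=\max\{\lambda,B\}\le\Delta+b$ and $z=z(D)$. At least
$\eta\sigma/8$ of our labels have $\lambda_j\le D$. For each of them,
\[
[u(t_j),\,u(t_j)+\lfloor D/2\rfloor]\subseteq
[u(p),u(q)]\cap[c_J-2D,c_J+2D].
\]
By the third deletion rule, at least $\eta(D+1)/2$ points of $G$ with
label $j$ have their $u$-value in the interval on the left. At most
$2(z-1)\le\eta D/4$ of these values lie in dyadic intervals of length
$z$ that are not contained in $[u(p),u(q)]$. At least
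$\eta(D+1)/4\ge\eta z/4$ points remain for each label.

Since $D<16z/\eta$, at most $66/\eta$ dyadic intervals of length $z$
meet $[c_J-2D,c_J+2D]$, and all of them are within distance $C_1z$ of
$c_J$. So one such interval $Z\subseteq[u(p),u(q)]$ receives at least
$\eta^3z\sigma/2112$ of the remaining points, hence at least
$\nu=\lceil z\sigma/C_1\rceil$. By (\ref{eq:above}), their heights are
in $[y_p,y_q]$.

{\em Finding the candidate.}
Among all points of $P$ with $u\in Z$, those with height in $[y_p,y_q]$
occupy an interval $(\alpha,\beta]$ of at least $\nu$ ranks. By
(\ref{eq:uv}), those above $q$ have $v<v(q)$, and those below $p$ have
$v>v(p)$. At most $z$ points with $u\in Z$ share a value of $v$. Thus
$\alpha\le n_Z+3M\sigma z$ and $\beta\ge n_Z-3M\sigma z$. So
$(\alpha,\beta]$ contains $\nu$ consecutive ranks within distance
$3M\sigma z+\nu\le C_1z\sigma$ of $n_Z$. One of them is a multiple of
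$\nu$.
\qed
\end{proof}

\noindent
{\em Pairs.}
Let $\sigma_1$ be the least power of two greater than
$\lfloor(F+h)/H\rfloor$. Then $\sigma_0\le\sigma_1\le4H\sigma_0$ and
$F+h<H\sigma_1$. We maintain a set $A$ of points and a partition of $R$
into strips. Initially $A=G_2\cap R$, and the strips are the basic
ones. Later $A$ only shrinks and the strips are only refined.

If $\sigma_1>\sigma_0$, we first take in each layer the last
$4M\sigma_1$ points of $G_1$ to the left of the straight line through
$\ell$, and delete them from $A$. This removes $O(w(R)(F+h)/H)$ points.

A {\em pair} $(p,q)$ consists of $p\in A$ left of $\ell$ and $q\in A$
right of $\ell$ such that the strip of $p$ is not lower than the strip
of $q$. These are the points that a threshold constant on strips has to
compare. For a pair, put
\[
a=f(p)-f(q)+1,\qquad d=v(q)-v(p).
\]
Let $\bar p$ be the point of $\ell$ at height $y_p$. Either $p$ is
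above $q$, or both lie in one basic strip. In both cases
\begin{equation}\label{eq:d}
v(p)\le v(\bar p)\le v(q)+e .
\end{equation}
A pair is {\em bad} if $a>\max\{e,\,d/(2M)\}$. In a bad pair,
$f(p)\ge f(q)$, so $p$ is below $q$ and both lie in the same strip. A
pair is {\em $\sigma$-close} if $|f(p)-f(q)|\le2\sigma$ and
$d\le2M\sigma$.

\begin{lemma}\label{lem:close}
Let $\sigma_0\le\sigma<\sigma_1$ be a power of two, and suppose that
every bad pair has $a\le\sigma$. Then the vectors $(f(p),v(p))$ of all
$\sigma$-close pairs $(p,q)$ can be covered by $O(H\omega_\sigma)$
squares of side $\sigma$. The hidden constant depends only on $M$ and
$\eta$.
\end{lemma}
\begin{proof}
We have $\sigma\le(F+h)/H\le2h$ and $h<H\sigma_0$. So the values $v(p)$
lie in $O(H\omega_\sigma)$ intervals of length $\sigma$. Put
$N=\lceil4M/\eta\rceil$. It suffices to exclude three $\sigma$-close
pairs $(p_i,q_i)$ whose values $v(p_i)$ differ by at most $\sigma$ and
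which satisfy $f(p_i)\ge f(p_{i+1})+(N+2)\sigma$ for $i=1,2$.

Suppose they exist. Then $f(p_i)-f(q_{i+1})\ge N\sigma$ and
$v(q_{i+1})-v(p_i)\le(2M+1)\sigma$. If $(p_i,q_{i+1})$ were a pair, it
would be bad with $a>\sigma$. So $p_i$ lies in a lower strip than
$q_{i+1}$. In particular, $q_2$ is below $p_3$.

Suppose $u(p_1)\ge u(p_3)$. At least $4M\sigma$ points $r\in G_1$ in
the layer of $p_1$ have labels in $(f(p_1)-N\sigma,f(p_1)]$. Each
equals $p_1$ or is NW of it, so it is left of $\ell$ and
$v(r)\le v(p_1)$. Since $f(r)\ge f(q_2)$, it is below $q_2$ and hence
below $p_3$. As $u(r)\ge u(p_3)$, it is SE of $p_3$, and $v(r)>v(p_3)$.
This leaves room for at most $\sigma$ points, a contradiction.

Suppose $u(p_1)<u(p_3)$. At least $4M\sigma$ points $r\in G_1$ in the
layer of $p_3$ have labels in $[f(p_3),f(p_3)+N\sigma)$. The first
$4M\sigma$ of them are left of $\ell$, because $p_3$ was not deleted
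from $A$. By (\ref{eq:above}), they are above $p_1$. So (\ref{eq:d})
gives
\[
v(p_3)\le v(r)\le v(\bar p_1)\le v(q_1)+e<v(p_3)+(2M+2)\sigma .
\]
This leaves room for fewer than $4M\sigma$ points, again a
contradiction.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{theo:exist}]
We treat each line $\ell$ separately, with its own set $A$. Let
$\theta>0$ be a small constant, fixed at the end.

{\em Placing the steps.}
We run through $\sigma=H\sigma_1,H\sigma_1/2,\dots,\sigma_0$. At the
start of round $\sigma$, every bad pair will have $a\le\sigma$. This
holds initially, since $a\le F$. The round destroys the bad pairs with
$a>\sigma/2$.

For such a pair, $[f(q),f(p)]$ contains a dyadic interval $I$ of length
$\max\{1,\sigma/4\}$. Assign the pair to one such $I$. At most
$C_2H\omega_\sigma$ intervals receive pairs, where $C_2$ depends only
on $M$ and $\eta$. For $\sigma\ge\sigma_1$, this holds because there
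are at most $4F/\sigma$ possible intervals. For $\sigma<\sigma_1$, it
follows from Lemma~\ref{lem:close}, as the pairs are $\sigma$-close.

Put $B=5b+\lfloor\theta\,\Theta(\ell)/(H\sigma)\rfloor$. Consider each
label $j$ within distance $\sigma$ of such an $I$ for which $\gamma_j$
crosses $\ell$. Delete from $A$ the points $r$ with label $j$ and
$|u(r)-c_j|<B+b$. Those with $|u(r)-c_j|<6b$ are already gone. So at
most $6\theta\,\Theta(\ell)/H$ points are deleted for each $I$.

For each $I$ that still has assigned pairs, let $p$ be the highest left
point and $q$ the lowest right point of these pairs. All these pairs
lie in the strip in which $\gamma_{\min I}$ crosses $\ell$. Let $J$ be
the basic strip containing it. We check the assumptions of
Lemma~\ref{lem:cand}.
\begin{itemize}
\item We have $I\subseteq[f(q),f(p)]$.
\item In an assigned pair, $d<2M\sigma$, the left point has
$v\le\psi_J+e$, and the right point has $v\ge\psi_J-e$. So $v(p)$ and
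$v(q)$ are within $3M\sigma$ of $\psi_J$.
\item The staircases $\gamma_{f(p)}$ and $\gamma_{f(q)}$ cross $\ell$
in $J$. So the deletion ensures $u(p)\le c_J-B$ and $u(q)\ge c_J+B$.
\end{itemize}
The lemma yields a number $\lambda_I$ and a candidate $y\in[y_p,y_q]$.
Cutting at $y\pm\frac12$ destroys all pairs assigned to $I$. After
round $\sigma_0$ there is no bad pair, since no integer $a$ satisfies
$e<a\le\sigma_0/2$.

Next we verify (A2). Put $z_\sigma=z(B)$, or $z_\sigma=1$ if the round
chose no candidate. A label lies in at most $10$ of the ranges
$[f(q),f(p)]$ used in the round. Hence
$\sum_I\lambda_I\le80\,\Theta(\ell)/(\eta\sigma)$. If the candidate for
$I$ has class $(\sigma,2^iz_\sigma)$ with $i\ge1$, then
\[
\eta\lambda_I/8\ \ge\ 2^iz(B)-1\ \ge\ 2^{i-1}z(B)\ >\ 2^{i-5}\eta(B+1).
\]
So $\lambda_I>2^{i-2}\theta\,\Theta(\ell)/(H\sigma)$, and this happens
for at most $320\cdot2^{-i}H/(\eta\theta)$ intervals. Together with the
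bound $C_2H\omega_\sigma$, this gives (A2).

{\em Choosing the values.}
Let $W$ be the shortest interval whose ends are multiples of $\sigma_1$
and which contains $[g(r)-\sigma_1,\ g(r)+M+5Me+\sigma_1]$ for all
$r\in G_2\cap R$. It satisfies (A1) and meets $\mathcal G$.

For a strip $S$, let $lo_S$ be the maximum of $g(p)+M$ over the left
points $p\in A$ in $S$ or above it. Let $hi_S$ be the minimum of
$g(q)+5Me$ over the right points $q\in A$ in $S$ or below it. If one of
these sets is empty, use $\min W$ or $\max W$, respectively. In that
case $hi_S-lo_S\ge\sigma_1$. Otherwise the two extremes are attained by
a pair $(p,q)$, and
\begin{equation}\label{eq:gap}
hi_S-lo_S=d-Ma+5Me\ \ge\ Me+(|d|+M|a|)/3 .
\end{equation}
Indeed, the pair is not bad. If $a\le e$, then $d\ge-e$ gives
$d-Ma\ge|d|+M|a|-4Me$. If $e<a\le d/(2M)$, then $d-Ma\ge(d+Ma)/3$.

So $[lo_S,hi_S]$ contains at least $\sigma_0$ integers. On $S$, let
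$\phi$ be the unique one among them that is divisible by the highest
power of two. Both ends of the interval are non-increasing as $S$ moves
up. If $\phi$ increased from one strip to another, both values would
lie in both intervals, contrary to uniqueness. Thus $\phi$ is
non-increasing, and all points of $A$ obey $(W,\phi)$.

The values of $\phi$ are multiples of $\sigma_0$. Suppose the value on
$S$ is not divisible by $2\sigma$, where $\sigma<\sigma_1$. Then
$hi_S-lo_S<2\sigma\le\sigma_1$. By (\ref{eq:gap}) and $M\ge6$, the pair
$(p,q)$ is $\sigma$-close. The value differs from $Mf(p)+v(p)$ by at
most $M+2\sigma$. Hence Lemma~\ref{lem:close} gives (A3).

{\em The loss.}
We keep the points of $G_2$ that were not deleted for any line. Since
$\sum_\sigma\omega_\sigma\le4$, the rounds delete at most
$24C_2\theta\,\Theta(\ell)$ points for $\ell$. By (\ref{eq:total}),
(\ref{eq:prune}) and Lemma~\ref{lem:charge}, the total loss is at most
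\[
8\eta UV+144\,TC_2\theta\,UV+O(UVL/H).
\]
The first term equals $\delta UV/6$. So does the second for
$\theta=\delta/(864\,TC_2)$. This determines a suitable $C$. The third
term is at most $\delta UV/6$ if $C'$ is large enough. All these
constants are polynomially bounded in $1/\delta$.
\qed
\end{proof}

\section{Covering by monotone subsequences}

We color a point {\em red} if it is to be covered by a rising subset,
and {\em blue} if it is to be covered by a falling one. Section 4
concerns red points. Reflecting $P$ in a horizontal line exchanges
$u,U,w$ with $v,V,h$. It gives the corresponding notions for blue
points, with numbers in $[M+1,Mk'+U]$. Let $H$ be the least power of
two that is at least $L\cdot\max\{C',10T\Lambda/\delta\}$.

A point must obey the thresholds of all cells containing it. To keep
the number of subproblems polynomial, we use the prescribed lines of
Lemma~\ref{lem:hier}. For each vertical line and each color, give
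weight $1$ to the boundaries of the basic strips, and weight $H^{-2}$
to the heights $y\pm\frac12$ of all candidates $y$. The lines of one
cell carry total weight $O(H)$.

For a cell $R$, take the weighted heights of its proper ancestors that
lie strictly inside the range of $R$. Multiply the weights of the
ancestor at distance $t$ by $(3/2)^t$, and let $\mu(R)$ be the total.
We prescribe a horizontal line of $R$ at a weighted median. Each child
$Q$ then has $\mu(Q)\le\frac32(\mu(R)/2+O(H))$, so $\mu=O(H)$ for all
cells. The other prescribed line is vertical and does the same for the
horizontal lines of the ancestors.

\begin{remark}\label{rem:decay}
Let $\ell$ be a line of the ancestor at distance $t$ of a cell $Q$. For
either color, the range of $Q$ meets $O(1+H(2/3)^t)$ basic strips of
$\ell$. For some $t_0=O(\log H)$ and all $t>t_0$, every admissible
$\phi$ for $\ell$ is constant on this range.
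\end{remark}

\begin{figure}[t]
\begin{algorithmic}[1]
{\small
\REQUIRE a cell $R$ and, for each point of $P\cap R$, an interval of
allowed red numbers and an interval of allowed blue numbers.
\ENSURE the largest number of points of $R$ that can get a color and an
allowed number so as to obey some choice of admissible thresholds in
the subtree of $R$.
\STATE {\bf if} this input has occurred before {\bf then} return the
stored answer
\STATE {\bf if} $R$ is a leaf {\bf then} return the number of its
points having a non-empty interval
\STATE $best\gets0$
\FOR {each choice, for every line of $R$ and both colors, of an
admissible threshold whose $W$ meets the range of numbers of that color}
\STATE restrict each interval to the numbers with which its point obeys
the chosen thresholds of its color
\STATE call the procedure for each child of $R$ with the restricted
intervals
\STATE $best\gets\max\{best,\ \text{the sum of the answers}\}$
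\ENDFOR
\STATE store and return $best$}
\end{algorithmic}
\caption{The dynamic program. It is started at the root with the
intervals $[M+1,Mk+V]$ and $[M+1,Mk'+U]$ for all points.}
\label{fig:dp}
\end{figure}

Remarks~\ref{rem:sound} and~\ref{rem:decay} and the procedure in
Fig.~\ref{fig:dp} give an additive approximation.

\begin{theorem}\label{theo:add}
Let $s$ be a sequence of $n$ distinct numbers whose longest increasing
and decreasing subsequences have lengths $U$ and $V$. Let $k,k'\ge1$
and $0<\delta<1$. In $n^{(1/\delta)^{O(1)}}$ time one can find at most
$k+\delta V$ increasing and at most $k'+\delta U$ decreasing
subsequences that are disjoint and cover at least
$\cov_{k,k'}(s)-\delta UV$ entries.
\end{theorem}
\begin{proof}
If $k\ge V$ or $k'\ge U$, Fact~\ref{fac:es} covers all of $s$.
Otherwise run the procedure and recover an optimal choice of
thresholds, colors and numbers. Split an optimal cover into a red and a
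blue set, and apply Theorem~\ref{theo:exist} to each. This shows that
the procedure colors at least $\cov_{k,k'}(s)-\delta UV$ points.

Let $p_1,\dots,p_t$ be a falling set of points colored red by the
procedure, listed from left to right. Extend it to a falling staircase.
Two consecutive points are separated by a line of the deepest cell
containing both, and each line separates at most one consecutive pair.
By Remark~\ref{rem:sound} and Lemma~\ref{lem:hier},
\[
M(k-1)+V\ \ge\ g(p_t)-g(p_1)\ \ge\ M(t-1)-5MT\Lambda VL/H .
\]
Hence $t\le k+V/M+\delta V/2\le k+\delta V$. Fact~\ref{fac:es} splits
the red points into at most $k+\delta V$ rising subsets. The blue
points are treated in the same way.

For the running time, we count the different tuples of red intervals
with which a cell $Q$ is called. Either all these intervals are empty,
or some $x\in\mathcal G$ lies in the intervals $W$ of all red
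thresholds of its proper ancestors. Fix $x$. The cell $Q$ lies on one
side of each line of these ancestors. So by Remark~\ref{rem:decay}, the
ancestors at distance more than $t_0$ impose one common interval on all
points of $Q$. There are at most $|\mathcal G|^2$ choices for it. By
Lemma~\ref{lem:count}, the logarithm of the number of choices for the
other ancestors is
\[
O\Big(\sum_{t\le t_0}\big(1+H(2/3)^t\big)^{1/4}H^{3/4}\Big)=O(H).
\]
The same count applies to the blue intervals. Thus there are
$2^{O(H)}n^{O(1)}$ different calls. By Lemma~\ref{lem:count}, each
tries $2^{O(H)}n^{O(1)}$ choices in line 4. Since $H=O(\log n)$, with
constants polynomial in $1/\delta$, the time bound follows.
\qed
\end{proof}

To obtain a multiplicative guarantee, we use the following observation.

\begin{remark}\label{rem:overlap}
A union of $k$ rising subsets and a union of $k'$ falling subsets share
at most $kk'$ points. So if the optimum is much larger than $kk'$, the
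two directions can be optimized independently.
\end{remark}

\begin{theorem}\label{theo:ptas}
Given a sequence $s$ of $n$ distinct numbers, integers $k,k'\ge0$, and
$0<\eps<1$, one can find $k$ increasing and $k'$ decreasing
subsequences covering at least $(1-\eps)\cov_{k,k'}(s)$ entries. The
algorithm is deterministic and runs in $n^{(1/\eps)^{O(1)}}$ time.
\end{theorem}
\begin{proof}
It suffices to achieve the factor $1-3\eps$. By Fact~\ref{fac:frank},
we may assume that $k,k'\ge1$. Write $c=\cov_{k,k'}(s)$.

First, as a test, remove a largest rising subset $k$ times. If the rest
has no rising subset with more than $k'$ points, Fact~\ref{fac:es}
covers it by $k'$ falling subsets, and we are done. Otherwise each
removed subset had more than $k'$ points. So we may assume that
$c\ge kk'$.

Return to $P$. Compute a largest union $X$ of $k$ rising subsets and a
largest union $X'$ of $k'$ falling subsets. Clearly $c\le|X|+|X'|$. If
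$|X|+|X'|\ge kk'/\eps$, then $|X\cup X'|\ge(1-\eps)c$ by
Remark~\ref{rem:overlap}, and we are done.

Otherwise set aside rising subsets with more than $k'/\eps^2$ points
for as long as possible. There are at most $\eps k$ of them, since
$\lfloor\eps k\rfloor+1\le k$ of them would cover more than
$kk'/\eps>|X|$ points. Likewise set aside at most $\eps k'$ falling
subsets with more than $k/\eps^2$ points. The remaining sequence has
$U\le k'/\eps^2$ and $V\le k/\eps^2$. Apply Theorem~\ref{theo:add} to
it with $\delta=\eps^5$. Its additive error is at most
$\eps kk'\le\eps c$.

Together with the subsets set aside, we now have at most $(1+2\eps)k$
rising and at most $(1+2\eps)k'$ falling subsets. They are disjoint and
cover at least $(1-\eps)c$ points. Keep the $k$ largest rising ones and
the $k'$ largest falling ones. They cover at least
$(1-\eps)c/(1+2\eps)\ge(1-3\eps)c$ points.
\qed
\end{proof}

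Trying all $k,k'$ with $k+k'=m$ gives the version with free directions.

\begin{corollary}\label{cor:m}
Given a sequence of $n$ distinct numbers and $m\in[n]$, a longest
subsequence decomposable into $m$ monotone subsequences can be
approximated within the factor $1-\eps$ in $n^{(1/\eps)^{O(1)}}$ time.
The algorithm also returns the decomposition.
\end{corollary}

\section{Minimum decomposition}

The entries missed by a nearly complete cover can be decomposed cheaply
by Fact~\ref{fac:es}.

\begin{theorem}\label{theo:mon}
For $0<\eps<1$, a sequence $s$ of $n$ distinct numbers can be
decomposed into at most $\mon(s)+\eps\sqrt n$ monotone subsequences in
$n^{(1/\eps)^{O(1)}}$ time.
\end{theorem}
\begin{proof}
Apply Corollary~\ref{cor:m} with accuracy $\eps^2/4$ for
$m=1,2,\dots$, until at most $\eps^2n/4$ entries stay uncovered. This
happens for $m=\mon(s)$ at the latest. By Fact~\ref{fac:es}, the
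uncovered entries split into at most $\eps\sqrt n$ monotone
subsequences.
\qed
\end{proof}

\begin{corollary}\label{cor:dense}
For each fixed $\alpha>0$, the minimum decomposition problem has a PTAS
on sequences $s$ of $n$ distinct numbers with
$\mon(s)\ge\alpha\sqrt n$.
\end{corollary}

A uniformly random permutation has a monotone subsequence of length $t$
with probability at most $2\binom nt/t!\le2(\mathrm{e}^2n/t^2)^t$. For
$t=\lceil3\sqrt n\rceil$ this tends to $0$. Hence
Corollary~\ref{cor:dense} with $\alpha=1/3$ applies to all but a
vanishing fraction of the permutations of $[n]$.

\end{document}
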